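# Density and Approximation Error in Learning Theory by Orthogonality

Claude

*Autonomous unpublished manuscript*

We give a short proof of Zhou's characterization of the Mercer kernels whose reproducing kernel Hilbert space is dense in $C(X)$. Its one nonroutine implication is settled without computation, by observing that a function orthogonal to $K_x$ vanishes at $x$. Neither the restriction of the kernel to the support of a measure nor a factorization of the integral operator is needed. Orthogonality also yields Zhou's approximation error theorem for convolution type kernels, with a better norm bound and with no estimate of an inverse Gramian matrix. One inequality in that second theorem is false as printed, and we prove a corrected version.

## 1. Introduction

A kernel learning algorithm selects its output from a Hilbert space of functions. Its success depends on whether this space can approximate the unknown function, and on how large a norm the approximant must have. Both questions were treated by Zhou [1]. Throughout, $X$ is a compact metric space, functions on $X$ are real-valued, and measures are finite Borel measures.

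*Definition 1.* A *Mercer kernel* is a continuous symmetric function $K:X\times X\to\mathbb R$ all of whose matrices $(K(x_i,x_j))_{i,j=1}^{\ell}$ are positive semidefinite. Write $K_x=K(x,\cdot)$. Completing the span of these functions under $\langle K_x,K_y\rangle_K=K(x,y)$ gives the *reproducing kernel Hilbert space* $\mathcal H_K\subset C(X)$; see [2].

Every $g\in\mathcal H_K$ satisfies $g(x)=\langle g,K_x\rangle_K$. Consequently,

$$\|g\|_{C(X)}\le \max_{x\in X}\sqrt{K(x,x)}\;\|g\|_K \tag{1}$$

and

$$g\perp K_x\quad\Longleftrightarrow\quad g(x)=0. \tag{2}$$

Our main purpose is to simplify the proof of the density theorem [1, Theorem 4], restated as Theorem 3 below. The difficulty is that a null vector of the integral operator is only known to annihilate $K_x$ for *almost every* $x$, whereas it must be shown to annihilate all of $\mathcal H_K$.

In [1], this is done by passing to the support of the measure, forming the space of the restricted kernel, and identifying it through the restriction theorem of [2]. The shortest earlier route known to us is that of Carmeli et al. [3]; see also [4, Theorem 4.26]. It identifies the adjoint of the inclusion $i:\mathcal H_K\to L^2_\mu(X)$ as an integral operator with values in $\mathcal H_K$. It then factors the operator on $L^2_\mu(X)$ as $ii^*$ and uses $\ker ii^*=\ker i^*=(\operatorname{ran}i)^\perp$. The characterization by signed measures is also found in [5, 6].

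In Section 2, one application of (2) replaces these constructions. The earlier proofs are not long, and the gain lies in this step. The remaining implications are standard duality arguments.

Our second purpose is to simplify the quantitative result [1, Theorem 16], which controls the *approximation error*

$$I(f,R):=\inf_{\|g\|_K\le R}\|f-g\|_{L^2(X)}.$$

This is done in Sections 3 and 4, which are independent of Section 2. The following illustration is verified in Section 5.

*Example 2.* Let $K(x,y)=\exp\{-|x-y|^2/\sigma^2\}$ on $X=[0,1]^n$, and let $f\in H^s(\mathbb R^n)$ with $s>0$. As $R\to\infty$, one has $I(f,R)=O((\log R)^{-s/2})$ for fixed $\sigma$, and $I(f,R)=O(R^{-2s/n})$ for a suitable $\sigma=\sigma_R$. The corresponding rates in [1, Example 3] are $(\log R)^{-s/4}$ and $(\log R)^{-s}$.

## 2. Density and Orthogonality

For a positive measure $\mu$, define an operator on $L^2_\mu(X)$ by

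$$L_{K,\mu}(f)(x):=\int_X K_x(y)f(y)\,d\mu(y).$$

Besides elementary Hilbert space geometry, we use two textbook facts [7]. Both are also used in [1], and neither concerns kernels.

- **(F1)** A linear subspace of $C(X)$ is dense if and only if no nonzero signed measure annihilates it (the Hahn–Banach and Riesz representation theorems).
- **(F2)** Every signed measure has the form $d\nu=f\,d|\nu|$, with $f$ a Borel function taking the values $\pm1$ (the Hahn decomposition).

**Theorem 3.** *For a Mercer kernel $K$ on a compact metric space $X$, the following four conditions are equivalent.*

(a) *$\mathcal H_K$ is dense in $C(X)$.*

(b) *$\mathcal H_K$ is dense in $L^2_\mu(X)$ for every nonzero positive measure $\mu$.*

(c) *Zero is not an eigenvalue of $L_{K,\mu}$ on $L^2_\mu(X)$ for any nonzero positive measure $\mu$.*

(d) *The function $\int_XK(\cdot,y)\,d\nu(y)$ is nonzero in $C(X)$ for every nonzero signed measure $\nu$.*

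*Proof.* (a) ⇒ (b). If $f\in L^2_\mu(X)$ is orthogonal to $\mathcal H_K$, then the measure $f\,d\mu$ annihilates $\mathcal H_K$. It is zero by (F1), so $f=0$.

(b) ⇒ (c). Let $L_{K,\mu}(f)=0$ in $L^2_\mu(X)$. This says that the subspace

$$V:=\Big\{g\in\mathcal H_K:\int_X gf\,d\mu=0\Big\},$$

which is closed by (1), contains $K_x$ for almost every $x$. Let $g$ be orthogonal to $V$ in $\mathcal H_K$. By (2), $g$ vanishes almost everywhere. So $g$ also belongs to $V$, and therefore $g=0$. Thus $V=\mathcal H_K$, and (b) gives $f=0$.

(c) ⇒ (d). With $f$ as in (F2), the function in (d) is $L_{K,|\nu|}(f)$. Since $f\ne0$ in $L^2_{|\nu|}(X)$, this function cannot vanish identically.

(d) ⇒ (a). A signed measure annihilating $\mathcal H_K$ annihilates every $K_x$, so it is zero by (d). Apply (F1). □

The statement for a single measure [1, Corollary 5] follows as well.

**Corollary 4.** *For each positive measure $\mu$, the space $\mathcal H_K$ is dense in $L^2_\mu(X)$ exactly when $L_{K,\mu}$ is injective.*

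*Proof.* The argument for (b) ⇒ (c) involves only one measure. Conversely, if $f$ is orthogonal to $\mathcal H_K$ in $L^2_\mu(X)$, then $L_{K,\mu}(f)=0$ by definition. □

## 3. Interpolation Schemes as Projections

*Definition 5.* For a finite set $\mathbf x\subset X$, let $I_{\mathbf x}$ be the orthogonal projection of $\mathcal H_K$ onto $S_{\mathbf x}:=\operatorname{span}\{K_t:t\in\mathbf x\}$. The *power function* is

$$\varepsilon_K(\mathbf x):=\sup_{x\in X}\,\inf_{g\in S_{\mathbf x}}\|K_x-g\|_K .$$

Expanding the norm gives formula (35) of [1]. By (2), a function $g\in S_{\mathbf x}$ agrees with $f\in\mathcal H_K$ on $\mathbf x$ exactly when $f-g\perp S_{\mathbf x}$. Hence $I_{\mathbf x}(f)$ is the unique interpolant of $f$ from $S_{\mathbf x}$, and it coincides with the one built from nodal functions in [1].

The next estimate, [1, Theorem 12], is classical, as is its proof; see [8].

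**Theorem 6.** *Every $f\in\mathcal H_K$ satisfies*

$$\|I_{\mathbf x}(f)\|_K\le\|f\|_K,\qquad \|f-I_{\mathbf x}(f)\|_{C(X)}\le\|f\|_K\,\varepsilon_K(\mathbf x).$$

*Proof.* An orthogonal projection does not increase norms. It is also self-adjoint, so

$$|f(x)-I_{\mathbf x}(f)(x)|=|\langle f,K_x-I_{\mathbf x}(K_x)\rangle_K|\le\|f\|_K\,\varepsilon_K(\mathbf x).\qquad\square$$

From now on, $X=[0,1]^n$ and $K(x,y)=k(x-y)$ is a Mercer kernel. Here $k\in L^2(\mathbb R^n)$ is real and even, and its Fourier transform $\widehat k(\xi)=\int k(x)e^{-ix\cdot\xi}dx$ is positive.

Since $k$ is continuous at the origin, $(2\pi)^{-n}\int\widehat k(\xi)e^{-t|\xi|^2}d\xi\to k(0)$ as $t\downarrow0$. Thus $\widehat k$ is integrable by monotone convergence. For $y_j\in X$ and $c_j\in\mathbb R$, Fourier inversion gives

$$\Big\|\sum_jc_jK_{y_j}\Big\|_K^2=(2\pi)^{-n}\int_{\mathbb R^n}\widehat k(\xi)\Big|\sum_jc_je^{iy_j\cdot\xi}\Big|^2d\xi. \tag{3}$$

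For $N\in\mathbb N$ and $B_N:=[-N/2,N/2]^n$, the regularity of $k$ is measured in [1] by

$$\begin{aligned}\lambda_k(N):={}&n(1+2^{-N})^{n-1}\max_{1\le j\le n}(2\pi)^{-n}\int_{B_N}\widehat k(\xi)\Big(\frac{|\xi_j|}{N}\Big)^Nd\xi\\&+\big(1+(N2^N)^n\big)^2(2\pi)^{-n}\int_{\mathbb R^n\setminus B_N}\widehat k(\xi)\,d\xi.\end{aligned}$$

In [1], a bound for the power function in terms of $\lambda_k$ is quoted from [9]. The quoted form needs correction (see Remark 9), so we supply a proof, using Lagrange weights as in [9]. Put

$$\gamma_N:=\max\{1,(1+2^{-N})^n-1\}.$$

Note that $\gamma_N=1$ whenever $2^N\ge2n$.

**Proposition 7.** *On the grid $\mathbf x=\{0,1/N,\dots,(N-1)/N\}^n$, one has $\varepsilon_K(\mathbf x)^2\le\gamma_N\lambda_k(N)$.*

*Proof.* Let $t\in[0,1]$ and $r\in\{1,\dots,N\}$. The point $Nt$ lies in a subinterval of $[0,N]$ with integer endpoints and length $r$. So the $r$th smallest of the distances $|Nt-m|$, $0\le m<N$, is at most $r$. The product of any subfamily of these distances is therefore at most $N!$.

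It follows that the Lagrange basis polynomials $p_m$ for the nodes $m/N$ satisfy

$$\sum_m|p_m(t)|\le\sum_m\frac{N!}{m!\,(N-1-m)!}\le N2^N$$

and, for $\eta\in\mathbb R$,

$$\Big|e^{it\eta}-\sum_mp_m(t)e^{im\eta/N}\Big|\le\frac{|\eta|^N}{N!}\prod_m\Big|t-\frac mN\Big|\le\Big(\frac{|\eta|}N\Big)^N.$$

Here the Lagrange remainder formula is applied to $u\mapsto\operatorname{Re}(\omega e^{iu\eta})$, where $|\omega|=1$ is chosen to make the error at $t$ real.

Fix $x\in X$. For $\alpha\in\{0,\dots,N-1\}^n$, set $w_\alpha=\prod_jp_{\alpha_j}(x_j)$, and let

$$D(\xi):=\Big|e^{ix\cdot\xi}-\sum_\alpha w_\alpha e^{i\alpha\cdot\xi/N}\Big|,\qquad a_j:=\Big(\frac{|\xi_j|}N\Big)^N.$$

The sum over $\alpha$ is a product of $n$ univariate sums. Hence

$$D(\xi)\le1+(N2^N)^n,\qquad D(\xi)\le\prod_j(1+a_j)-1. \tag{4}$$

On $B_N$ we have $a_j\le2^{-N}$. There the last expression in (4) is at most $\gamma_N$ and, by telescoping, at most $(1+2^{-N})^{n-1}\sum_ja_j$. Multiplying these bounds gives

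$$D(\xi)^2\le\gamma_N(1+2^{-N})^{n-1}\sum_ja_j,\qquad\xi\in B_N. \tag{5}$$

Apply (3) to $K_x-\sum_\alpha w_\alpha K_{\alpha/N}$, using (5) on $B_N$ and the first bound in (4) elsewhere. Its squared norm is at most $\gamma_N\lambda_k(N)$. □

## 4. Approximation Error for Convolution Type Kernels

Let $Q_M:=[-M\pi,M\pi]^n$ and

$$\Lambda_k(M):=\Big\{\inf_{\xi\in Q_M}\widehat k(\xi)\Big\}^{-1/2}.$$

For a real-valued $f\in L^2(\mathbb R^n)$, let $f_M$ be the continuous real-valued function whose Fourier transform equals $\widehat f$ on $Q_M$ and vanishes elsewhere.

The proof in [1] bounds the interpolant of $f_M$ through a sampling inequality and an estimate from [10] for the inverse Gramian matrix. Both can be dropped, because $f_M$ itself lies in $\mathcal H_K$. We assume $\Lambda_k(M)<\infty$, since otherwise (i) and (ii) below assert nothing, and (iii) does not involve $k$.

**Theorem 8.** *Let $f\in L^2(\mathbb R^n)$ and $M\le N\in\mathbb N$. The restriction of $f_M$ to $X$ belongs to $\mathcal H_K$, with*

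$$\|f_M\|_K\le\|f\|_{L^2}\Lambda_k(M). \tag{6}$$

*Moreover, for every finite set $\mathbf x\subset X$,*

(i) $\|I_{\mathbf x}(f_M)\|_K\le\|f\|_{L^2}\Lambda_k(M)\le\|f\|_{L^2}\Lambda_k(N)$;

(ii) $\|f_M-I_{\mathbf x}(f_M)\|_{C(X)}\le\|f\|_{L^2}\Lambda_k(M)\,\varepsilon_K(\mathbf x)$, *which on the grid of Proposition 7 is at most* $\|f\|_{L^2}\Lambda_k(M)\sqrt{\gamma_N\lambda_k(N)}$;

(iii) $\|f-f_M\|^2_{L^2(X)}\le(2\pi)^{-n}\int_{\mathbb R^n\setminus Q_M}|\widehat f(\xi)|^2d\xi$, *which tends to zero as $M\to\infty$.*

*Proof.* On $Q_M$ we have $1\le\Lambda_k(M)^2\,\widehat k$. So the Cauchy–Schwarz inequality, the Plancherel formula, and (3) give

$$\begin{aligned}\Big|\sum_jc_jf_M(y_j)\Big|&=\Big|(2\pi)^{-n}\int_{Q_M}\widehat f(\xi)\sum_jc_je^{iy_j\cdot\xi}\,d\xi\Big|\\&\le\|f\|_{L^2}\Lambda_k(M)\Big\|\sum_jc_jK_{y_j}\Big\|_K.\end{aligned}$$

Thus $K_y\mapsto f_M(y)$ extends to a well-defined linear functional on $\mathcal H_K$ of norm at most $\|f\|_{L^2}\Lambda_k(M)$. Its representer $h$ satisfies $h(y)=\langle h,K_y\rangle_K=f_M(y)$ on $X$, which proves (6).

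Now (i) and (ii) follow from Theorem 6, Proposition 7, and the monotonicity of $\Lambda_k$. Part (iii) follows from the Plancherel formula. □

*Remark 9.* Theorem 8 contains every assertion of [1, Theorem 16] except the last bound in (ii), which is printed there as $\|f\|_{L^2}\Lambda_k(M)\lambda_k(N)$. That bound is false.

Take $n=M=N=1$, a Gaussian $k$, and $f(x)=\sin(\pi(x-1))/(\pi(x-1))$. Then $\mathbf x=\{0\}$, $f_M=f$, and $I_{\mathbf x}(f_M)=0$, so the error is at least $f(1)=1$. Replacing $k$ by $ck$ leaves the error unchanged but multiplies the printed bound by $\sqrt c$, which can be arbitrarily small.

The square root in our version restores the correct scaling. We do not claim that the factor $\gamma_N$, which can exceed $1$ only when $2^N<2n$, is necessary.

## 5. Gaussian Kernels with Fixed and Varying Variances

We now verify Example 2. Use the norm $\|f\|_{H^s}^2=(2\pi)^{-n}\int(1+|\xi|^2)^s|\widehat f(\xi)|^2d\xi$. By (6) and Theorem 8(iii),

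$$I(f,R)\le\|f\|_{H^s}(\pi M)^{-s}\qquad\text{whenever }\ \|f\|_{L^2}\Lambda_k(M)\le R. \tag{7}$$

For the Gaussian, $\widehat k(\xi)=(\sigma\sqrt\pi)^ne^{-\sigma^2|\xi|^2/4}$, so

$$\Lambda_k(M)=(\sigma\sqrt\pi)^{-n/2}\exp\{n\pi^2\sigma^2M^2/8\}.$$

If $\sigma$ is fixed, (7) allows $M$ of order $\sqrt{\log R}$. If $\sigma=1/M$, then $\Lambda_k(M)$ is a constant multiple of $M^{n/2}$, and (7) allows $M$ of order $R^{2/n}$. This gives both rates.

These rates only illustrate (6), and we claim no priority for them. In particular, polynomial rates for varying variances are known; see [11].

## Acknowledgments

The statement of Theorem 3 and the order of its implications are those of [1], and the last two implications are proved as they are there. The relation (2) also underlies Aronszajn's restriction theorem [2] and the study of null spaces of integral operators in [12, 13]. What is offered here is its direct application to the subspace $V$.

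The membership of band-limited functions in $\mathcal H_K$ is a case of the standard Fourier description of that space [8, Theorem 10.12]. Its use in error estimates is familiar from radial basis function theory [14].
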